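# No Finite Number of Sweeps: Stability of Online Alternating Minimization at Global Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Online alternating minimization (AM) trains a neural network by initializing auxiliary codes with a forward pass, optimizing them layer by layer in a backward sweep, and updating the weights locally. We ask how many sweeps are needed for a network that fits the data perfectly to attract the algorithm. With one hidden layer, one sweep is enough. With two or more, no finite number is enough for all data. For almost every single-output tanh network and every number of sweeps, there is an input distribution, labeled without noise by that network, on which AM converges to a global minimum with probability zero. The cause is a general rigidity theorem: under mild nondegeneracy conditions, an analytic learning rule that is stable for all input distributions agrees to first order with a reweighted, preconditioned gradient. We also determine the cost of stability. If the loss has curvature at least $\lambda$ and the sweeps converge at rate $\rho$, then $(1+o(1))\log(1/\lambda)/(2\log(1/\rho))$ sweeps are necessary and sufficient in the worst case.

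## 1. Introduction

Backpropagation has a local guarantee that holds for any data: a nondegenerate minimum of the loss attracts gradient descent with small steps. A method meant to replace it should be checked for the same property.

Auxiliary-variable methods (Carreira-Perpiñán & Wang, 2014) seem well placed to have it. They give each layer a free variable, called a *code*, and minimize a penalized objective one block at a time. Offline, the codes persist between iterations, the objective decreases monotonically, and convergence to critical points can be proved (Zeng et al., 2019). Choromanska et al. (2019) made the approach online. For each sample, their algorithm creates fresh codes by a forward pass, optimizes each code once from the top layer down, updates the weights, and *discards the codes*. Their convergence theorem concerns a related scheme whose blocks are never reset.

Later and parallel work covers two other cases. If each code takes one suitably scaled gradient step, the sweep reproduces backprop (Frerix et al., 2018). If the codes are optimized jointly to convergence, as in idealized predictive coding (Whittington & Bogacz, 2017), the weight update is the gradient of the minimized objective. Practical methods use a few sweeps, for instance three inexact ones in Alonso et al. (2023). Truncation is known to weaken the signal reaching early layers (Goemaere et al., 2025), and layer-wise learning rates have been proposed to compensate for small updates (Alonso et al., 2023).

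Here we ask *how many sweeps make a perfect network stable*. The obstruction we find is the sign of a determinant, so no fixed choice of learning rates removes it.

The contributions are:

- *rigidity:* a learning rule that is not a reweighted, preconditioned gradient is repelled from the true parameters by some dataset with as many points as parameters (Theorem 3.1);
- *a depth dichotomy:* one sweep always suffices for one hidden layer, while for deeper networks every finite number fails, at all widths and almost all weights (Theorem 3.2);
- *non-convergence:* on the resulting data, the stochastic algorithm almost surely does not converge to any global minimum (Theorem 3.3);
- *the number of sweeps:* we give matching upper and lower bounds in terms of curvature, including the leading constant (Theorem 3.4).

## 2. Alternating Minimization: Restarting the Codes at Every Sample

A network with $L$ hidden layers and activation $\sigma$ computes

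$$a^0=x\in\mathbb R^N,\qquad z^l=W^la^{l-1},\qquad a^l=\sigma(z^l),$$

and outputs the scalar $f(W,x)=z^{L+1}$. We regard $W=(W^1,\dots,W^{L+1})$ as a vector in $\mathbb R^P$.

**Optimization problem.** For a sample $(x,y)$, codes $C=(c^1,\dots,c^L)$ and a penalty $\mu>0$, let

$$E(W,C)=\mathcal L\big(y,W^{L+1}\sigma(c^L)\big)+\mu\|c^1-W^1x\|^2+\mu\sum_{l=2}^L\|c^l-W^l\sigma(c^{l-1})\|^2 .$$

**Online AM with $k$ sweeps.** Fix a symmetric positive definite matrix $Q$. It may, for example, give each weight its own learning rate.

> **Algorithm 1.** For each sample $(x_t,y_t)$:
>
> 1. Set $c^l=z^l$ for all $l$ by a forward pass with weights $W_t$.
> 2. Repeat $k$ times: for $l=L,\dots,1$, replace $c^l$ by a global minimizer of $E$ over $c^l$, breaking ties lexicographically.
> 3. Set $W_{t+1}=W_t-\eta_tQ\,U_k(W_t,x_t)$, where $U_k=\frac12\nabla_WE(W_t,C)$ with the codes held fixed.

The case $k=1$ is the algorithm of Choromanska et al. with gradient steps on the weights. We write $k=\infty$ for joint minimization over all codes.

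**The linearized sweep.** Suppose that a *teacher* $W^*$ supplies the labels, so that $\mathcal L(y,\cdot)$ is minimized at $f(W^*,x)$, with second derivative $2\omega>0$ there. At the teacher, define the slopes $d^l_j=\sigma'(z^l_j)$, the Jacobians $J_l=W^{l+1}\operatorname{diag}(d^l)$ with $J_0=0$, and the backprop signals

$$b^{L+1}=1,\qquad b^l=J_l^\top b^{l+1}.$$

A small output error $r$ displaces code $l$ by $r\delta^l$ to first order, where $\delta$ results from $k$ sweeps, started at zero, on the quadratic

$$\omega(1-J_L\delta^L)^2+\mu\sum_{l=1}^L\|\delta^l-J_{l-1}\delta^{l-1}\|^2. \tag{1}$$

Explicitly,

$$\begin{aligned}\delta^L&\leftarrow(\mu I+\omega J_L^\top J_L)^{-1}(\omega J_L^\top+\mu J_{L-1}\delta^{L-1}),\\ \delta^l&\leftarrow(I+J_l^\top J_l)^{-1}(J_l^\top\delta^{l+1}+J_{l-1}\delta^{l-1}),\qquad l<L.\end{aligned}\tag{2}$$

Call the result $\delta_k(x)$. Its residuals are $e^{L+1}=\omega(1-J_L\delta^L)$ and $e^l=\mu(\delta^l-J_{l-1}\delta^{l-1})$. The directions used by backprop and by AM are

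$$g(x)=\nabla_Wf(W^*,x)=\big(b^l(a^{l-1})^\top\big)_{l=1}^{L+1},\qquad h_k(x)=\big(e^l(a^{l-1})^\top\big)_{l=1}^{L+1}.$$

Lemma A.1 justifies this linearization and shows that $\partial_WU_k(W^*,x)=h_k(x)g(x)^\top$.

**Converged codes.** For any $\delta$, telescoping gives

$$\frac{e^{L+1}}{\omega}+\frac1\mu\sum_{l=1}^Lb^l\cdot e^l=1. \tag{3}$$

At the minimizer of (1) we have $e^l=J_l^\top e^{l+1}$ for all $l\le L$, so

$$h_\infty=\gamma g,\qquad \gamma(x)=\Big(\frac1\omega+\frac1\mu\sum_{l=1}^L\|b^l\|^2\Big)^{-1}>0. \tag{4}$$

This is the local form of the rescaling that Innocenti et al. (2024) found for linear predictive coding networks.

## 3. Theoretical analysis

**Setting.** Inputs are drawn from a distribution $p$ on $X=[-1,1]^N$. Put

$$M_k(p)=\mathbb E_p[h_kg^\top],\qquad F(p)=\mathbb E_p[gg^\top],\qquad \lambda(p)=\lambda_{\min}(F(p)).$$

The population loss has Hessian $2\mathbb E_p[\omega gg^\top]$ at $W^*$. Thus $\lambda(p)$ is its smallest curvature up to constants, and gradient descent converges locally whenever $\lambda(p)>0$.

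We call the teacher *stable* if $M_k+M_k^\top\succ0$. For every $Q$, the quantity $(W-W^*)^\top Q^{-1}(W-W^*)$ then decays exponentially near $W^*$ under the mean dynamics $\dot W=-Q\,\mathbb E_pU_k$. We call the teacher *repelling* if $\det M_k<0$. For every $Q$, the matrix $QM_k$ then has a negative real eigenvalue, so the mean dynamics have an unstable direction.

**Remark 3.1.** The results below do not contradict the convergence theorem of Choromanska et al., which assumes weakly coupled blocks and omits step 1 of Algorithm 1. They show that with this step, local strong convexity of the loss and noiseless labels do not imply local convergence.

**Assumption 3.1** (*Network*). The activation is $\tanh$, and $N\ge2$. The hidden widths and the fixed penalty $\mu>0$ are arbitrary.

**Assumption 3.2** (*Exact labels*). One of the following holds:

- $\mathcal L(y,s)=(y-s)^2$ and $y=f(W^*,x)$. Here $\omega=1$.
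- $\mathcal L(y,s)=\log(2\cosh s)-ys$ and $y=\tanh f(W^*,x)$. This is the two-class multinomial loss with the teacher's class probabilities as labels. Here $\omega=(1-y^2)/2$.

**Rigidity of stable learning rules.** The first theorem is not specific to neural networks. It applies to any rule whose update is, to first order, the output error times a vector $h(x)$.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^N$ be open and connected. Let $g,h:\Omega\to\mathbb R^P$ be real analytic, each with linearly independent components. Suppose that $g,\partial_\alpha g,\partial_\beta g$ are linearly independent at some point, for some coordinates $\alpha,\beta$. Then at least one of the following holds.*

*(i) There are $x_1,\dots,x_P\in\Omega$ with*
$$\det[g(x_1),\dots,g(x_P)]\cdot\det[h(x_1),\dots,h(x_P)]<0 .$$

*(ii) There is a constant invertible matrix $A$ such that $h(x)$ is a scalar multiple of $Ag(x)$ whenever $g(x)\ne0$.*

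In case (i), the uniform distribution on the $P$ points has $\det\mathbb E[hg^\top]<0$.

The hypothesis on derivatives cannot be dropped. On the real line, take $g=(x^j)_{j<P}$ and $h=(e^{jx})_{j<P}$ with $P\ge2$. The two Vandermonde determinants always have the same sign, and (ii) fails.

**Guarantees and obstructions for AM.** The remaining theorems use Assumptions 3.1 and 3.2. "Almost every" refers to Lebesgue measure on $\mathbb R^P$.

**Theorem 3.2.** *(i) If $L=1$ or $k=\infty$, every teacher is stable for every $p$ with $\lambda(p)>0$.*

*(ii) If $L\ge2$, then for almost every teacher and every finite $k\ge1$ there is a distribution $p$, with a smooth positive density on $X$ and $\lambda(p)>0$, for which the teacher is repelling.*

The algorithm cannot avoid the difficulty by finding another optimum.

**Theorem 3.3.** *For almost every teacher the following holds. Let $k$ be finite, let $p$ have a positive density on $X$, and suppose that the teacher is repelling. Let $\mathcal M$ be the set of global minimizers of the population loss. For every $Q$ there are $r_0>0$ and a countable set $\mathcal E\subset(0,\infty)$ such that Algorithm 1 satisfies*

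$$\limsup_{t\to\infty}\operatorname{dist}(W_t,\mathcal M)\ge r_0\quad\text{almost surely},$$

*whenever the inputs are i.i.d. from $p$, the initialization is independent of them and has a density, and the deterministic positive steps $\eta_t\notin\mathcal E$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.*

The distribution in Theorem 3.2 depends on $k$. For a fixed distribution with $\lambda(p)>0$, sufficiently many sweeps restore stability. To say how many, define

$$\rho(x)=\limsup_{k\to\infty}\|\delta_k(x)-\delta_\infty(x)\|^{1/k},\qquad \rho=\sup_{x\in X}\rho(x).$$

**Theorem 3.4.** *Let $L\ge2$. For almost every teacher, $0<\rho<1$. For every $\varepsilon\in(0,\rho)$ and all sufficiently large $k$:*

*(i) the teacher is stable for every $p$ with $\lambda(p)\ge(\rho+\varepsilon)^{2k}$;*

*(ii) the teacher is repelling for some $p$ with $\lambda(p)\ge(\rho-\varepsilon)^{2k}$.*

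*Consequently, the least number of sweeps that makes the teacher stable for all $p$ with $\lambda(p)\ge\lambda$ is*

$$k(\lambda)=(1+o(1))\,\frac{\log(1/\lambda)}{2\log(1/\rho)}\qquad(\lambda\to0).$$

## 4. Examples

We give two exact computations in place of simulations. Both use the squared loss and $\mu=1$.

**ReLU network, one training sample.** Take $x=1$ and

$$W^1=\epsilon>0,\quad W^2=(1,1)^\top,\quad W^3=\operatorname{diag}(1,3),\quad W^4=(1,-1).$$

All units are active, so the linearization of Section 2 applies. One sweep gives:

| $l$ | $b^l$ | $e^l$ | $b^l\cdot e^l$ | $\lVert a^{l-1}\rVert^2$ |
|---|---|---|---|---|
| 4 | $1$ | $1/3$ | $15/45$ | $10\epsilon^2$ |
| 3 | $(1,-1)$ | $(1/6,-1/30)$ | $9/45$ | $2\epsilon^2$ |
| 2 | $(1,-3)$ | $(13/90,-11/90)$ | $23/45$ | $\epsilon^2$ |
| 1 | $-2$ | $1/45$ | $-2/45$ | $1$ |

The sweep replaces a singular value $s$ by $s/(1+s^2)$. It therefore favors the weaker of the two paths through $W^3$ and moves $W^1$ the wrong way. Summing over layers gives $g\cdot h_1=(191\epsilon^2-2)/45$, which is negative for $\epsilon\le1/10$. With $Q=I$, a step changes a small error $r$ to $(1-\eta\,g\cdot h_1)r+O(r^2)$. Training on this sample increases the error on the same sample.

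**Nearly orthogonal tanh networks.** Let $W^2,\dots,W^L$ be orthogonal, let $\|W^{L+1}\|=1$, and take $x=0$. Then $\delta^l=\theta_lb^l$, and (2) becomes

$$\theta_l\leftarrow\tfrac12(\theta_{l-1}+\theta_{l+1}),\qquad \theta_0=0,\quad\theta_{L+1}=1.$$

Put $\nu=\cos\frac{\pi}{L+1}$. The iteration matrix is nonnegative and has the positive eigenvector $(\nu^{-l}\sin\frac{\pi l}{L+1})_l$, with eigenvalue $\nu^2$. The initial error has a strict sign, so $\rho(0)=\nu^2$. By Lemma A.5, all nearby teachers have $\rho\ge\cos^2(\pi/L)$. Almost all of them therefore need $\Omega(L^2\log(1/\lambda))$ sweeps as $\lambda\to0$.

## 5. Conclusions

From two hidden layers on, restarting the codes and stopping after finitely many sweeps can make every global minimum repel AM. Stability on all data of curvature at least $\lambda$ costs a number of sweeps logarithmic in $1/\lambda$, with the constant given in Theorem 3.4. Theorem 3.1 provides the same test for other alternatives to backprop.

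These are worst-case statements about the input distribution, and they do not assert that standard benchmarks are unstable. The theorems on AM cover one output, exact code minimization, a teacher of the student's architecture, and a fixed preconditioner. Freezing the preconditioner of AM-Adam or AM-mem leaves the determinant negative, but we have not analyzed their adaptive dynamics.

---

# Supplementary Material

## A. Proofs

Theorem 3.1 is proved independently of the rest. Lemma A.3 verifies its hypotheses for AM and excludes its second alternative, which gives Theorem 3.2. Theorem 3.3 uses Lemmas A.1 and A.4, and Theorem 3.4 additionally needs Lemma A.5.

We quote three results.

- **Ax's theorem** (Ax, 1971). If $\zeta_1,\dots,\zeta_n$ are $\mathbb Q$-linearly independent complex power series in several variables without constant terms, then $\mathbb C(\zeta,e^\zeta)$ has transcendence degree over $\mathbb C$ at least $n$ plus the rank of the Jacobian of $\zeta$.
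- **Local fundamental theorem of projective geometry** (see Shiffman, 1995). A continuous injection from a connected open subset of $\mathbb{RP}^n$, $n\ge2$, into $\mathbb{RP}^n$ that preserves collinearity is the restriction of a projective transformation.
- **Piecewise smoothness** (Wilkie, 1996; van den Dries, 1998). A map between Euclidean spaces that is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ is $C^1$ on an open set with null complement.

Call $W$ *generic* if all its entries are nonzero and the rows of each $W^l$ are linearly independent over $\mathbb Q$. Almost every $W$ is generic. Write $a^{L+1}=\tanh z^{L+1}$.

**Lemma A.1.** *For $1\le k\le\infty$, the map $U_k$ is analytic near $\{W^*\}\times X$, with $U_k(W^*,x)=0$ and $\partial_WU_k(W^*,x)=h_k(x)g(x)^\top$.*

**Lemma A.2.** *For generic $W$, the functions $a^l_j(x)$, $0\le l\le L+1$, are algebraically independent over $\mathbb C$.*

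**Lemma A.3.** *For a generic teacher and finite $k\ge1$:*

*(a) $g$ and $h_k$ each have linearly independent components;*

*(b) for some $\alpha,\beta$, the vectors $g,\partial_\alpha g,\partial_\beta g$ are independent on a dense open set.*

*If $L\ge2$, then for almost every teacher and every finite $k\ge1$:*

*(c) the pair $(g,h_k)$ does not satisfy alternative (ii) of Theorem 3.1 on the interior of $X$.*

**Lemma A.4.** *For almost every teacher, every $W$ with $f(W,\cdot)=f(W^*,\cdot)$ arises from $W^*$ by permuting hidden units and changing their signs.*

**Lemma A.5.** *There is a matrix $S(x)$ with all eigenvalues in $[0,1)$ such that $\delta_k-\delta_\infty=-S^k\delta_\infty$. If $\rho(x)\le\rho'$ and $\varepsilon>0$, then*

$$\|\delta_k(x)-\delta_\infty(x)\|\le C(\rho'+\varepsilon)^k, \tag{5}$$

*where $C$ is uniform over such $(W^*,x)$ in a bounded set. In particular, $\rho(x)$ is lower semicontinuous in $(W^*,x)$.*

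### A.1. Proof of Lemma A.1

Subtract the minimum of the loss from $E$, so that all its terms are nonnegative. Put $r=f(W^*,x)-f(W,x)$. After the forward pass $E=O(r^2)$, and code updates do not increase $E$. Every penalty term therefore stays $O(r^2)$. By induction on $l$, every code stays within $O(|r|)$ of $z^l$, whichever global minimizers are chosen.

At $r=0$, the Hessian of $E$ in the codes is the Hessian of (1), which is positive definite. For $W$ near $W^*$, each minimizer is therefore unique, and it is analytic by the implicit function theorem. This holds uniformly on the compact set $X$.

Differentiating the optimality conditions gives (2), so $c^l=z^l+r\delta^l_k+O(\|W-W^*\|^2)$. Substitution into $\frac12\nabla_WE$ gives $U_k=-rh_k+O(\|W-W^*\|^2)$. Finally, $r=-g^\top(W-W^*)+O(\|W-W^*\|^2)$. ∎

### A.2. Proof of Lemma A.2

We first record a consequence of Ax's theorem.

$(\dagger)$ *Let $\zeta_1,\dots,\zeta_n$ be $\mathbb Q$-independent analytic functions on $\mathbb R^N$ that vanish at $0$ and belong to $\mathbb C(x,e^\zeta)$. Then the coordinates of $x$ and the $e^{\zeta_i}$ are algebraically independent.*

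To prove it, adjoin nonzero real multiples $\ell_1,\dots,\ell_N$ of the coordinates, chosen so that the whole list remains $\mathbb Q$-independent. Each choice has to avoid only countably many values. The Jacobian now has rank $N$, so $\mathbb C(\zeta,\ell,e^\zeta,e^\ell)$ has transcendence degree at least $n+2N$. This field is generated by the $n+2N$ functions $x,e^\zeta,e^\ell$, which proves $(\dagger)$.

Now suppose that the entries of $a^0,\dots,a^{l-1}$ are algebraically independent. The entries of $z^1,\dots,z^l$ are linear forms in them. Different layers use disjoint variables, and within a layer the coefficient rows are $\mathbb Q$-independent. Hence these entries are $\mathbb Q$-independent. Since $\tanh z=(e^{2z}-1)/(e^{2z}+1)$, statement $(\dagger)$ applies to their doubles and completes the induction. ∎

### A.3. Proof of Lemma A.3

We have $d^l_j=1-(a^l_j)^2$, and $\omega$ is $1$ or $(1-(a^{L+1})^2)/2$. By (2), the vectors $b^l$ and $e^l$ are rational in the weights, the slopes and $\omega$. Their denominators do not vanish for real arguments with $\omega>0$. By Lemma A.2, a rational identity that holds on an open set of inputs remains true when the $a^l_j$ are treated as *free variables*. In these variables, $b^l$ and $e^l$ are even in each activation and do not involve $a^0$.

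**(a)** For $l\le L$ we have $b^l_i=d^l_i\,((W^{l+1})^\top b^{l+1})_i$, and the second factor involves no slope of layer $l$. If the entries of $b^{l+1}$ are linearly independent, that factor is nonzero, so the entries of $b^l$ are linearly independent. By downward induction this holds for every $l$.

Suppose that $\sum_{l,i,j}V^l_{ij}e^l_ia^{l-1}_j=0$. Taking the part that is odd in $a^{l-1}_j$ gives $\sum_iV^l_{ij}e^l_i=0$ for each $l,j$. Multiply all hidden slopes by a small number $\tau$. Induction over the updates (2) shows that from the first sweep on,

$$\delta^l=\frac\omega\mu\tau^{L+1-l}b^l+O(\tau^{L+3-l}),\qquad e^l=\omega\tau^{L+1-l}b^l+O(\tau^{L+3-l}),$$

where $b^l$ is evaluated at the unscaled slopes. Hence $\sum_iV^l_{ij}b^l_i=0$, and $V=0$. For $g$, the parity step alone gives the same conclusion.

**(b)** Consider the components $\phi_1=b^1_1a^0_1$, $\phi_2=b^1_1a^0_2$ and $\phi_3=a^L_1$ of $g$. The ratio $\phi_2/\phi_1=a^0_2/a^0_1$ has nonzero gradient and zero radial derivative.

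If $\phi_3/\phi_1$ also had identically zero radial derivative, analyticity would give $\phi_3(tx)\phi_1(x)=\phi_3(x)\phi_1(tx)$ for all $t,x$. Comparing a suitable Taylor coefficient at $t=0$ would give $\pi_3(x)\phi_1=\pi_1(x)\phi_3$ for polynomials $\pi_1\ne0$ and $\pi_3$. The left side is even in $a^L_1$, while the right side is odd and nonzero, a contradiction.

So the two ratios have a nonzero Jacobian minor at some point, in some coordinates $\alpha,\beta$. There $g,\partial_\alpha g,\partial_\beta g$ are independent. By analyticity they are independent on a dense open set.

**(c)** Set every free variable to $1/2$ except $t=a^{L-1}_1$. Let $R(s)=e^L_1/e^{L+1}$, viewed as a rational function of the slope $s=1-t^2$. We claim that $\deg R\ge2$ for almost every $W$.

Take first $W^{L+1}_1=4/3$, $W^L_{11}=1$, and all other weights zero. Only two code entries move. With $\theta=\omega/(\omega+\mu)$, the sweep is

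$$\delta^L_1\leftarrow\theta+(1-\theta)s\,\delta^{L-1}_1,\qquad \delta^{L-1}_1\leftarrow\frac{s\,\delta^L_1}{1+s^2}.$$

After $k$ sweeps, $\delta^L_1=\theta(1+q+\dots+q^{k-1})$ with $q=(1-\theta)s^2/(1+s^2)$. Therefore

$$e^L_1=\frac{\mu\,\delta^L_1}{1+s^2},\qquad e^{L+1}=\omega(1-\delta^L_1)\ge\omega(1-\theta)^k.$$

Thus $R$ is even, positive, and tends to $0$ at infinity, so its degree is at least two.

A rational function has degree at most one exactly when $2R'R'''-3(R'')^2$ vanishes identically. This expression is rational in $(W,s)$, and we have shown that it is defined and nonzero at some $(W_0,s_0)$. It is therefore nonzero at $(W,s_0)$ for almost every $W$. This proves the claim, simultaneously for the countably many $k$.

Now take a generic such $W$, and suppose that $h_k\wedge Ag=0$ with $A$ invertible. This identity holds in the free variables. With our substitution, $g$ is a nowhere vanishing vector polynomial in $t$ of degree at most two. Every ratio of components of $h_k$ then has degree at most two. But one such ratio is

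$$\frac{e^L_1a^{L-1}_1}{e^{L+1}a^L_1}=2t\,R(1-t^2),$$

which has degree at least $2\deg R-1\ge3$. ∎

### A.4. Proof of Lemma A.4

Identifiability of tanh networks is known (Fefferman, 1994; Vlačić & Bölcskei, 2020). We include a proof of the form needed here.

By Lemma A.3(a), there are inputs $x_1,\dots,x_P$ for which the analytic map $\Psi(W)=(f(W,x_i))_i$ has nonzero Jacobian outside a closed null set. Images and preimages of null sets under $\Psi$ are therefore null. If $Z$ is the set of nongeneric weights, then $\Psi^{-1}(\Psi(Z))$ is null. So we may assume that both $W^*$ and $W$ are generic.

Let $\zeta_1,\dots,\zeta_n$ be a basis of the free abelian group generated by the doubled hidden preactivations of both networks. Every hidden activation is rational in $e^\zeta$, so $(\dagger)$ applies. In the free variables $Y=e^\zeta$, each activation equals $(Y^m-1)/(Y^m+1)$ for some $m\in\mathbb Z^n\setminus\{0\}$.

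Finitely many such functions, with exponents distinct up to sign, are linearly independent. Indeed, substitute $Y=e^{2t\vartheta}$, with $\vartheta\in\mathbb R^n$ chosen to make the numbers $|m\cdot\vartheta|$ distinct and nonzero. In a nontrivial combination of the functions $\tanh(t\,m\cdot\vartheta)$, the pole nearest the origin cannot cancel.

Within each network the preactivations are distinct up to sign, and all weights are nonzero. Equality of the outputs therefore forces the two vectors $z^L$, and their outgoing weights, to agree up to a signed permutation. Apply the same argument to the resulting equality between the vectors $z^L$, and continue down to the input. ∎

### A.5. Proof of Lemma A.5

Write the block tridiagonal Hessian of (1) as $\mathcal D+\mathcal N+\mathcal N^\top\succ0$, where $\mathcal D$ is block diagonal and $\mathcal N$ is the block superdiagonal. A sweep multiplies the error by $S=-(\mathcal D+\mathcal N)^{-1}\mathcal N^\top$.

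We use the scaling of Young (1954). If $S\xi=\nu^2\xi$ with $\nu\ne0$ and $\xi\ne0$, then $\tilde\xi^l=\nu^l\xi^l$ satisfies

$$(\nu\mathcal D+\mathcal N+\mathcal N^\top)\tilde\xi=0.$$

Taking the Hermitian product with $\tilde\xi$ shows that $\nu$ is real and that $(1-\nu)\tilde\xi^*\mathcal D\tilde\xi>0$. This holds for both square roots of the eigenvalue, so $\nu^2\in(0,1)$.

The number $\rho(x)$ is the spectral radius of $S$ restricted to the span of $\delta_\infty,S\delta_\infty,\dots$. Matrices of a given size, with a given norm bound and spectral radius at most $\rho'$, form a compact set. Their resolvents are uniformly bounded on the circle of radius $\rho'+\varepsilon$, and Cauchy's formula gives (5). Since (5) passes to limits, the set where $\rho(x)\le\rho'$ is closed. ∎

### A.6. Proof of Theorem 3.1

Assume that (i) fails, so the product of determinants is always nonnegative. Note that $P\ge3$. We call a zero of a scalar function *regular* if its gradient there is nonzero.

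**Step 1: base points.** The direction of $h$ is not locally constant, so $h\wedge\partial_\kappa h\not\equiv0$ for some coordinate $\kappa$. Choose $x_1,\dots,x_{P-1}$ so that each of the following lists is a basis of $\mathbb R^P$:

- (B1) $g(x_1),\dots,g(x_{P-1}),\ \partial_\alpha g(x_i)$, for each $i\le P-1$;
- (B2) $h(x_1),\dots,h(x_{P-1}),\ \partial_\kappa h(x_i)$, for each $i\le P-1$;
- (B3) $g(x_1),\dots,g(x_{P-2}),\ \partial_\alpha g(x_i),\ \partial_\beta g(x_i)$, for each $i\le P-2$.

Any one condition can be met by choosing $x_i$ first and completing to a basis, because the values of $g$, and those of $h$, span $\mathbb R^P$. By analyticity each condition holds on a dense open set, so they can be met together.

**Step 2: a map between hyperplanes.** Let $u_0\ne0$ annihilate all the $g(x_i)$. By (B1), each $x_i$ is a regular zero of $u_0\cdot g$. Let $\mathcal V$ be a small ball around $u_0$ in an affine chart of $\mathbb{RP}^{P-1}$. For $u\in\mathcal V$, the implicit function theorem gives zeros $x_i(u)$ of $u\cdot g$ that depend analytically on $u$, with $x_i(u_0)=x_i$. The vectors $g(x_i(u))$ remain independent, and so do the $h(x_i(u))$.

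Let $v(u)\ne0$ be the cofactor vector annihilating the $h(x_i(u))$, and let $T(u)$ be its projective class. Expanding both determinants along a last column evaluated at $x$ shows that $(u\cdot g(x))(v(u)\cdot h(x))$ does not change sign on $\Omega$. A function changes sign near a regular zero, so

$$u\in\mathcal V,\quad x\text{ a regular zero of }u\cdot g\quad\Longrightarrow\quad v(u)\cdot h(x)=0. \tag{6}$$

**Step 3: $T$ is nonsingular somewhere.** By (B2), for every $v'$ near $v(u_0)$ the function $v'\cdot h$ has zeros $x_i'$ near $x_i$. The annihilator $u$ of the $g(x_i')$ lies in $\mathcal V$, and the $x_i'$ are regular zeros of $u\cdot g$. By (6), $T(u)$ is the class of $v'$. So the image of $T$ has nonempty interior. By Sard's theorem, $T$ is a diffeomorphism on some smaller ball.

**Step 4: $T$ preserves collinearity.** Choose $u_1\in\mathcal V\setminus\{u_0\}$ annihilating $g(x_1),\dots,g(x_{P-2})$. By (B3), the map $(u_0\cdot g,\,u_1\cdot g)$ is a submersion at each of these $P-2$ points. For all $(u,u')$ near $(u_0,u_1)$, the map $(u\cdot g,\,u'\cdot g)$ therefore has nearby zeros $x'_1,\dots,x'_{P-2}$ at which it is still a submersion.

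These points are regular zeros of every nontrivial combination of $u\cdot g$ and $u'\cdot g$. By (6), $v$ maps the segment $[u,u']$ into the annihilator of $h(x_1'),\dots,h(x'_{P-2})$, which is two-dimensional. Hence

$$v(u)\wedge v(u')\wedge v\big((1-t)u+tu'\big)=0$$

on a nonempty open subset of $\mathcal V\times\mathcal V\times(0,1)$. By analyticity this holds on the whole set.

**Step 5: conclusion.** The local fundamental theorem of projective geometry gives an invertible matrix $B$ with $v(u)\wedge Bu=0$ on the ball from Step 3. By analyticity this holds on $\mathcal V$.

Fix $x$ near $x_1$. The $u\in\mathcal V$ for which $x$ is a regular zero of $u\cdot g$ form a nonempty open subset of the projective hyperplane $g(x)^\perp$. By (6), all of them annihilate $B^\top h(x)$. So $B^\top h\wedge g=0$ near $x_1$, and hence on $\Omega$. This is (ii), with $A=B^{-\top}$. ∎

### A.7. Proof of Theorem 3.2

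If $L=1$, one sweep minimizes (1). In both cases of (i), equation (4) gives $M_k=\mathbb E_p[\gamma gg^\top]$, which is positive definite when $\lambda(p)>0$.

For (ii), apply Theorem 3.1 on the interior of $X$. By Lemma A.3, its hypotheses hold and its second alternative fails. So some distribution on $P$ points has $\det M_k<0$. This inequality persists when the atoms are replaced by narrow smooth bumps and a small multiple of the uniform distribution is mixed in. Finally, $F(p)w=0$ would imply $g\cdot w=0$ almost surely and hence $M_kw=0$. Thus $\lambda(p)>0$. ∎

### A.8. Proof of Theorem 3.3

**All minimizers repel.** A global minimizer agrees with the teacher on $X$, and hence on $\mathbb R^N$. By Lemma A.4, $\mathcal M$ is finite and each of its points is $\Pi W^*$, where $\Pi$ is the orthogonal map induced by a signed permutation of hidden units. This symmetry replaces $g,h_k$ by $\Pi g,\Pi h_k$, so it preserves $\det M_k$.

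The updates are bounded near $\mathcal M$ and $\eta_t\to0$. A trajectory that remains in a union of small disjoint closed balls around the minimizers must therefore eventually remain in one of them. It suffices to show that this has probability zero for a small ball around $W^*$.

**The iterates have densities.** Lexicographic minimization is first-order definable. So $U_k$ is $C^1$ on an open set $\mathcal O\subset\mathbb R^P\times\mathbb R^N$ with null complement. Put

$$Z_\eta=\{(W,x)\in\mathcal O:\det(I-\eta Q\,\partial_WU_k)=0\}.$$

Each point belongs to at most $P$ of these sets, so only countably many have positive measure. Let $\mathcal E$ be the corresponding set of $\eta$.

For $\eta\notin\mathcal E$, the map $(W,x)\mapsto(W-\eta QU_k,x)$ is a local diffeomorphism on an open set with null complement. Preimages of null sets under it are null. By induction, every $W_t$ has a density.

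**An expanding quadratic form.** The matrix $K=-QM_k$ has a real eigenvector $w$ with eigenvalue $\beta>0$. Choose $\alpha\in(0,\beta)$ different from the real part of every eigenvalue of $K$. Solving Lyapunov's equation separately on the stable and unstable subspaces of $K-\alpha I$, and rescaling, gives a symmetric $Y$ with

$$YK+K^\top Y\succeq2\alpha Y+I.$$

Put $q(\Delta)=\Delta^\top Y\Delta$. Testing the inequality on $w$ gives $q(w)>0$. If $\tau'\in[\tau,2\tau]$ and $\Phi=I+\tau'K+O(\tau^2)$, then for small $\tau$,

$$q(\Phi\Delta)\ge(1+2\alpha\tau')q(\Delta)+(\tau-O(\tau^2))\|\Delta\|^2\ge(1+2\alpha\tau')q(\Delta). \tag{7}$$

**Escape.** Let $\mathcal B$ be the ball of radius $\tau$ around $W^*$. Divide all sufficiently late times into deterministic blocks $[t_n,t_{n+1})$ whose step sums lie in $[\tau,2\tau]$.

The martingale $\sum_t\eta_t\big(h_k(x_t)g(x_t)^\top-M_k\big)$ is bounded in $L^2$, so it converges almost surely. Let $G_n$ be the event that its increment has norm at most $\tau^2$ on every block from the $n$th on. These events increase to an event of probability one, and $G_n$ depends only on the samples from time $t_n$ on.

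Fix such samples in $G_n$. Consider two trajectories driven by them that stay in $\mathcal B$ from time $t_n$ on. By Lemma A.1, their difference obeys

$$\Delta_{t+1}=\big(I-\eta_tQh_k(x_t)g(x_t)^\top+O(\eta_t\tau)\big)\Delta_t .$$

The product over a block with step sum $\tau'$ is $I+\tau'K+O(\tau^2)$, with a constant independent of $\tau$. Fix $\tau$ small enough for (7).

If $\Delta_{t_n}$ were a nonzero multiple of $w$, then (7) would force $q(\Delta_{t_m})\to\infty$, which is impossible inside $\mathcal B$. So the Borel set of starting points that stay in $\mathcal B$ meets each line parallel to $w$ at most once. By Fubini's theorem it is null.

Since $W_{t_n}$ has a density and is independent of the samples from time $t_n$ on, the event that $G_n$ occurs and the trajectory stays in $\mathcal B$ from then on has probability zero. A union over $n$ completes the proof. ∎

### A.9. Proof of Theorem 3.4

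The spectral radius of $S(x)$ is continuous and less than one on the compact set $X$, so $\rho<1$. If $\rho=0$, then $S^n\delta_\infty=0$ on $X$, where $n$ is the number of hidden units. That would give $h_n=\gamma g$, contrary to Lemma A.3(c).

**Sufficiency.** The vector $h_k$ is an affine function of $\delta_k$, with coefficients bounded on $X$. For a unit vector $w$, put $m=(w^\top Fw)^{1/2}\ge\sqrt{\lambda(p)}$. By (4), (5) and the Cauchy–Schwarz inequality,

$$w^\top M_kw\ge\Big(\min_X\gamma\Big)m^2-C(\rho+\varepsilon/2)^km .$$

This is positive when $m\ge(\rho+\varepsilon)^k$ and $k$ is large, which proves (i).

**Necessity, step 1: inputs where the sweeps converge faster.** The function $\det(\rho I-S)$ is rational in the activations and equals $\rho^n\ne0$ when all hidden slopes vanish. By Lemma A.2, it is nonzero at some interior point of $X$.

By continuity of the spectrum, there are an open ball $O\subset X$ and $\rho_0\in(0,\rho)$ such that $S(x)$ has no eigenvalue in $(\rho_0,\rho]$ for $x\in O$. Since $\rho(x)$ is an eigenvalue and is at most $\rho$, we have $\rho(x)\le\rho_0$ on $O$.

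**Step 2: one input where they converge slowly.** The inputs at which $a^0,\dots,a^L$ are all nonzero are dense in $X$. By lower semicontinuity, one of them, $x_1$, has

$$\rho_1:=\rho(x_1)>\max(\rho_0,\rho-\varepsilon).$$

The eigenvalues of $S(x_1)$ are real and nonnegative. Its Jordan form therefore gives an integer $j\ge0$ and a vector $\xi\ne0$ with

$$\delta_k(x_1)-\delta_\infty(x_1)=s_k(\xi+o(1)),\qquad s_k=k^j\rho_1^k.$$

Consequently $h_k(x_1)=\gamma(x_1)g(x_1)+s_k(v+o(1))$, where

$$v=\big(\hat e^l(a^{l-1})^\top\big)_l,\qquad \hat e^l=\mu(\xi^l-J_{l-1}\xi^{l-1})\ \ (l\le L),\qquad \hat e^{L+1}=-\omega J_L\xi^L.$$

The vector $v$ is not a multiple of the nonzero vector $g(x_1)$. Indeed, $v=cg(x_1)$ would give $\hat e^l=cb^l$ for all $l$. The linear part of (3) would then give $c/\gamma(x_1)=0$. So all $\hat e^l$ would vanish, forcing $\xi=0$.

**Step 3: a singular dataset.** As in Step 1 of Section A.6, choose $x_2,\dots,x_{P-1}\in O$ so that both

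$$v,\ g(x_1),\dots,g(x_{P-1})\qquad\text{and}\qquad \partial_\alpha g(x_2),\ \partial_\beta g(x_2),\ g(x_2),\dots,g(x_{P-1})$$

are bases, with $\alpha,\beta$ from Lemma A.3(b). Let $u,u'$ span the annihilator of $g(x_2),\dots,g(x_{P-1})$, with $u\cdot g(x_1)=0$.

The map $(u\cdot g,\,u'\cdot g)$ is a submersion at $x_2$. So there is a regular zero $x_P\in O$ of $u\cdot g$ with $u'\cdot g(x_P)\ne0$. Then $g(x_2),\dots,g(x_P)$ is a basis of $u^\perp$, a hyperplane that contains $g(x_1)$ but not $v$.

**Step 4: perturbing the last point.** Let $x_P(t)=x_P+t\nabla(u\cdot g)(x_P)$, and define

$$\begin{aligned}G(t)&=\det[g(x_1),g(x_2),\dots,g(x_P(t))],\\ V(t)&=\det[v,g(x_2),\dots,g(x_P(t))],\\ H_k(t)&=\det[h_k(x_1),h_k(x_2),\dots,h_k(x_P(t))].\end{aligned}$$

By Step 3, $G(0)=0$, $G'(0)\ne0$ and $V(0)\ne0$. By Step 1 and (5), $h_k=\gamma g+o(s_k)$ uniformly on $O$. Hence, uniformly for small $t$,

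$$H_k(t)=\Gamma(t)\big[\gamma(x_1)G(t)+s_kV(t)\big]+o(s_k),$$

where $\Gamma(t)>0$ is the product of $\gamma$ over the last $P-1$ points.

Choose $t_k\to0$ with $\gamma(x_1)G(t_k)=-s_kV(0)/2$. Then $H_k(t_k)=\Gamma(0)s_kV(0)/2+o(s_k)$, so $G(t_k)H_k(t_k)<0$ for large $k$. The uniform distribution $p$ on these $P$ points satisfies

$$\det M_k(p)=P^{-P}G(t_k)H_k(t_k)<0,\qquad \det F(p)=P^{-P}G(t_k)^2\ge c\rho_1^{2k}$$

for a constant $c>0$. The eigenvalues of $F(p)$ are at most $\max_X\|g\|^2$. Therefore $\lambda(p)\ge c'\rho_1^{2k}\ge(\rho-\varepsilon)^{2k}$ for large $k$, which proves (ii).

**The count.** Theorem 3.2(ii) shows that $k(\lambda)\to\infty$ as $\lambda\to0$. For small $\lambda$, parts (i) and (ii) then give

$$\frac{\log(1/\lambda)}{2\log\frac1{\rho-\varepsilon}}\le k(\lambda)\le\frac{\log(1/\lambda)}{2\log\frac1{\rho+\varepsilon}}+1$$

whenever $\varepsilon<\min(\rho,1-\rho)$. Letting $\varepsilon\to0$ finishes the proof. ∎

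## B. Related Work: ProxProp and Other Non-Gradient Rules

The closest discussion is in Frerix et al. (2018). They prove that explicit steps on the auxiliary variables, followed by proximal steps on the weights, give a descent direction. They also consider implicit steps on the auxiliary variables, observe that such a step at the top layer leads to a different energy, and leave that variant aside. For one hidden layer, Theorem 3.2(i) agrees with their observation. For deeper networks and the data of Theorem 3.2(ii), no substitute energy with a local minimum at the teacher exists. A preconditioned gradient of a smooth such energy would have a Jacobian with nonnegative determinant there.

Frieder & Lukasiewicz (2022) give convergence results and particular non-convergent examples for predictive coding. Theorem 3.2(ii) instead holds for almost every teacher, although each subproblem near the teacher is solved exactly and the inner iteration converges. Part (i) of Theorem 3.4 is a standard perturbation argument for inexact inner problems (compare Zucchet & Sacramento, 2022). We know of no earlier counterpart to the matching part (ii).

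The idea of destabilizing a non-gradient rule through its sampling distribution comes from temporal-difference learning (Baird, 1995; Tsitsiklis & Van Roy, 1997). Mairhuber (1956) showed that interpolation determinants must vanish at some distinct points in dimension two or more. Theorem 3.1 adds that, for nondegenerate analytic systems, the signs of these determinants determine the system up to a weight and a change of basis.

Linear independence of the components of $g$ is the full-rank property studied by Grohs & Trödler (2026). Ax's theorem lets us treat the rational vector $h_k$ by the same argument. Section A.8 adapts the usual cone argument of stable manifold theory. Results based on noise, such as Pemantle (1990), do not apply, because the noise vanishes at the teacher.
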